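# A Short Convergence Proof for Parametric Piecewise Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for Parametric Piecewise Linear Networks (Song et al., 2024, Theorem 3.1), in corrected form. The printed statement cannot be proved at full strength because it is false: samples do not locate a jump, so its uniform error bound fails. We prove that plain gradient descent with increasing temperature converges geometrically and recovers every line to within a constant times the noise. The claimed error bound holds everywhere except between a recovered knot and the true one. The convergence proof consists of one estimate and one induction. Three counterexamples account for our changes to the statement.

## 1 Introduction

A Parametric Piecewise Linear Network (PPLN) is a temporal model whose neurons output piecewise linear functions of time. The pieces may jump at their endpoints, which we call *knots*. To make the knots trainable, adjacent pieces are blended by sigmoids whose sharpness is set by a temperature $T$.

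Song et al. (2024) support this design with a theorem about fitting one such function to noisy samples. It asserts that gradient descent, started near the truth and run with increasing temperature and step size $O(1/T)$, converges linearly to the optimum at $T=\infty$. It also asserts that the uniform error of that optimum is of the order of the noise. Their proof combines a least squares calculation with an informal analysis of the stationarity equations of the knots. It gives neither an explicit schedule nor a rate. We know of no other proof.

This paper avoids the stationarity equations. The key idea is that, while the knots keep away from the samples, the smoothed loss is a fixed quadratic plus an error that is exponentially small in $T$. Raising $T$ in proportion to the accumulated step size makes these errors summable. The lines then converge, and the knots never travel far enough to reach a sample.

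Our contributions are as follows:

- We prove convergence with explicit schedules. The rate is linear per temperature stage for step size $1/T$, and linear per iteration for a constant step size.
- We bound the error of the limit and show that it is a global optimum for generic samples and small noise.
- We show that the printed claims about uniform error, rate and initialization each need correction.
- As a separate extension, we show that a warm-up repairs misassigned samples when the target has jumps, from a neighborhood independent of the sample size.

## 2 Related work

**Smoothed segmented regression.** Smoothing the transition between two lines goes back at least to Bacon and Watts (1971). Seo and Linton (2007) study smoothed least squares for threshold models. Janssen et al. (2026) anneal the sharpness of discontinuous atoms and prove convergence of the objectives. Our subject is the iterates. It is well known that jumps at unknown locations obstruct uniform recovery; see, for example, arXiv:2612.09358.

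**Inexact gradient methods.** On a strongly convex function, geometrically decaying gradient errors preserve linear convergence (Schmidt et al., 2011, Proposition 3). We borrow this idea. Our limiting loss is flat in the knots, so we prove the required recursion directly.

**Learning piecewise models.** Kim and Lee (2023) and Kanj and Lee (2026) prove local convergence for continuous models built from max-affine functions. Closest to our argument are Holzmüller and Steinwart (2020), who confine the kinks of a ReLU network so that training reduces to linear regression. Marion and Berthier (2023) recover jumps by separating the speeds of weights and knots. Our warm-up also separates speeds, with the knots as the fast variables.

## 3 Method

### 3.1 Overview

Let $\Theta=(\theta,\mathbf t)$. Here $\theta$ lists the coefficients of the lines $\pi_i(\tau)=m_i\tau+b_i$ for $i=1,\dots,n$, and $\mathbf t=(t_1,\dots,t_{n-1})$ lists the ordered knots. Put $t_0=0$ and $t_n=1$. The function $V_\Theta$ equals $\pi_i$ on the piece $[t_{i-1},t_i)$, and the last piece includes $1$.

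Write $\sigma(x)=1/(1+e^{-x})$ and $D_i=\pi_{i+1}-\pi_i$, with $D_0=D_n=0$. On piece $i$, the smoothing of Song et al. is

$$V^T_\Theta(\tau)=\pi_i(\tau)-\sigma\big(T(t_{i-1}-\tau)\big)D_{i-1}(\tau)+\sigma\big(T(\tau-t_i)\big)D_i(\tau).\tag{1}$$

We observe $v_j=V_{\Theta^\star}(\tau_j)+\psi_j$ at times $0=\tau_1\le\dots\le\tau_N=1$, and set $\varepsilon=\max_j|\psi_j|$. The residuals, loss and iteration are

$$\Delta_j=V^T_\Theta(\tau_j)-v_j,\qquad \mathcal L^T=\sum_j\Delta_j^2,\qquad \Theta^{r+1}=\Theta^r-\eta_r\nabla\mathcal L^{T_r}(\Theta^r).$$

Gradients hold the assignment of samples to pieces fixed. This gives the ordinary gradient unless a knot coincides with a sample time. The loss $\mathcal L^\infty$ uses $V_\Theta$ in place of $V^T_\Theta$. We write $s_r=\eta_0+\dots+\eta_{r-1}$.

Let $u_i<t_i^\star\le u_i'$ be the consecutive sample times around the $i$th true knot. We call $G_i=(u_i,u_i')$ its *gap*.

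### 3.2 Reduction to a quadratic

Fix an assignment of the samples with at least two distinct times in each piece. On this assignment, $\mathcal L^\infty$ is a quadratic $Q(\theta)$, whose minimizer $\hat\theta$ consists of the least squares lines $\hat\pi_i$ of the pieces. Its Hessian $H$ is positive definite and has trace $2\sum_j(1+\tau_j^2)\le4N$. If $\mu$ is the smallest eigenvalue, then

$$\|I-\eta H\|\le1-\mu\eta\qquad\text{for }0<\eta\le\tfrac1{4N}.\tag{2}$$

Now let $\theta$ range over a bounded set, and keep every knot at distance at least $d>0$ from every sample time. Both $\sigma(-x)$ and $\sigma'(-x)$ are at most $e^{-x}$. So at each sample, the last two terms of (1) and their gradients are $O((1+T)e^{-Td})$. Therefore

$$\nabla\mathcal L^T(\Theta)=\big(H(\theta-\hat\theta),\,0\big)+E,\qquad\|E\|\le C_0e^{-Td/2},\tag{3}$$

where $C_0$ is independent of $T$.

### 3.3 Temperature schedule

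**Theorem 3.1 (Informal).** *Start with each knot in its gap and with arbitrary lines. Take steps $\eta_r\le1/(4N)$ with $s_r\to\infty$, at temperatures $T_r\ge T_*+\beta s_r$, where $\beta>0$ and $T_*$ is large. Then the iterates converge at rate $e^{-\lambda s_r}$ for some $\lambda>0$. The limiting function is within $O(\varepsilon)$ of the target except between each recovered knot and the true one. For generic samples and small noise, the limit minimizes $\mathcal L^\infty$ globally.*

Appendix A.2 gives the formal statement and proof. If no sample falls exactly on a true knot, the admissible initializations form an open neighborhood of $\Theta^\star$.

Song et al. use a step size $O(1/T)$ in their main text and a constant step size in their appendix. The theorem covers both:

- **Step size $1/T$.** Take $\beta=1$ and enlarge $T_*$ to an integer that is at least $4N$. In stage $k=1,2,\dots$, set $T=T_*+k$ and make $T$ steps of size $1/T$. Each stage adds $1$ to $s_r$, so the distance to the limit after $k$ stages is $O(e^{-\lambda k})$.
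- **Constant step size.** Take any $\eta\le1/(4N)$, with $\beta=1/\eta$ and $T_r=T_*+r$. The distance after $r$ steps is $O(e^{-\lambda\eta r})$.

### 3.4 Supporting misassigned samples

The gaps shrink as samples are added. For targets with jumps, the next result enlarges the neighborhood. It is not used in the proof of Theorem 3.1, and we prove it in Appendix A.3.

**Proposition 3.2.** *Suppose that $D_i^\star(t_i^\star)\ne0$ for $1\le i<n$, and let $\kappa\ge1$. There are $\rho,K>0$, depending only on $\Theta^\star$ and $\kappa$, with the following property. If all spacings $\tau_{j+1}-\tau_j$ lie in $[\delta,\kappa\delta]$ and*

$$\max\{\delta,\ \varepsilon,\ \|\Theta^0-\Theta^\star\|_\infty\}\le\rho,$$

*then $O(N)$ steps with $T=4/\delta$ and $\eta=1/(KT^2)$ bring every knot into its gap.*

This proposition and the last example below use the following derivative, which is immediate from (1):

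$$\frac{\partial\mathcal L^T}{\partial t_i}=-2T\sum_{j\text{ in pieces }i,\,i+1}\Delta_j\,D_i(\tau_j)\,\sigma'\big(T(\tau_j-t_i)\big).\tag{4}$$

## 4 Evaluation

We test three clauses of the printed theorem. Section 4.1 treats the error bound, Section 4.2 the rate, and Section 4.3 the initialization.

### 4.1 Task I: uniform error

**Task description.** The printed theorem bounds the error by $O(\varepsilon)$ on all of $[0,1]$. Take sample times $0,\frac13,\frac23,1$ and two targets, the unit steps at $\frac12-a$ and $\frac12+a$, where $0<a<\frac16$. Use the same noise for both, and initialize with the unit step at $\frac12$.

**Results and discussion.** The targets produce identical data but differ by $1$ on an interval. Any function computed from the data and the initialization is therefore at uniform distance at least $\frac12$ from one of them. This holds even when $\varepsilon=0$ and $a$ is arbitrarily small. Hence the printed bound is false.

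### 4.2 Task II: rate per iteration

**Task description.** One reading of the printed theorem asks for a linear rate in $r$ while $T_r\to\infty$ and $\eta_r=O(1/T_r)$. Take $n=1$, $\theta^0\ne\hat\theta$ and $\eta_r\le1/(4N)$.

**Results and discussion.** Here $\mathcal L^T=Q$, so

$$\|\theta^{r+1}-\hat\theta\|\ge(1-\eta_r\|H\|)\,\|\theta^r-\hat\theta\|.$$

These factors are positive and tend to $1$, which rules out geometric decay in $r$. This is why we count stages when the step size is $1/T$.

### 4.3 Task III: distant initialization

**Task description.** The appendix of Song et al. allows an initial knot error as large as the shortest true segment. It argues that all samples eventually reach the correct piece.

Put $x=6\tau$ and sample at $x=0,\dots,6$. Let the true lines be $1-3x$ and $3-x$, with knot $t^\star=0.3$. For $0<\varepsilon<\frac12$, take the data

$$(1,\,-2,\,1,\,-\varepsilon,\,-1,\,-2+\varepsilon,\,-3).$$

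Start from any lines, for instance the true ones, and from $t^0=\frac7{12}$. This is allowed because $|t^0-t^\star|<0.3$.

**Results and discussion.** We show that for large $T_*$, every schedule with $T_r\ge T_*$ and $\eta_r\le1/(4N)$ keeps $|t-t^0|\le\frac1{18}$.

For such $t$, the pieces contain the samples $\{0,1,2,3\}$ and $\{4,5,6\}$. Their least squares lines, with coefficients $\hat\theta$, are $\varepsilon(0.2-0.3x)$ and $3-x+\varepsilon/3$. At the two samples beside the knot we have:

| Sample | Unsmoothed residual | $D_1$ |
|---|---|---|
| $x=3$ | $3\varepsilon/10>0$ | $31\varepsilon/30>0$ |
| $x=4$ | $\varepsilon/3>0$ | $4\varepsilon/3-1<0$ |

The same signs hold for $\Delta_j$ and $D_1$, with a uniform margin, on a small ball $B$ around $\hat\theta$ when $T$ is large. If $\frac1{36}\le|t-t^0|\le\frac1{18}$, the nearest sample is closer than all others by at least $\frac1{18}$, so its term dominates (4). Thus, for $\theta\in B$, the step moves $t$ toward $t^0$.

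While $|t-t^0|\le\frac1{18}$, apply (3) with $d=\frac1{36}$ on the ball of radius $\|\theta^0-\hat\theta\|+1$ around $\hat\theta$. It gives $\|E\|\le\xi$, where $\xi\to0$ as $T_*\to\infty$. By (2) and induction,

$$\|\theta^r-\hat\theta\|\le e^{-\mu s_r}\|\theta^0-\hat\theta\|+\xi/\mu,\qquad|t^{r+1}-t^r|\le\eta_r\xi.$$

For small $\xi$, the lines therefore stay in $B$ once $s_r$ exceeds a constant independent of $T_*$. Until then the knot moves less than $\frac1{36}$ in total. Afterwards its steps are shorter than $\frac1{36}$ and point inward whenever $|t-t^0|\ge\frac1{36}$. So the knot never escapes.

The true values $1,-2,1$ thus remain in one piece. Their second difference is $6$, so every line misses one of them by at least $\frac32$, however small $\varepsilon$ is.

## 5 Conclusion and Future Work

Local convergence of the smoothed PPLN fit follows from viewing it as gradient descent on a quadratic with summable errors. This view yields explicit schedules and rates, and it shows where the data leave the target undetermined. A natural next step is an analogue of Proposition 3.2 for knots at which the target is continuous.

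## A Appendix / supplemental material

### A.1 Limitations

We read the optimum at $T=\infty$ as a minimizer of the unsmoothed loss, and make no claim about limits of finite-temperature minimizers. Global optimality uses a genericity condition that Song et al. do not state. Convergence and the error bound do not use it. The constants in part (a) and the noise threshold in part (c) below depend on the samples. Section 4.3 does not exclude success for schedules that begin at low temperature.

### A.2 Proof of Theorem 3.1

We keep the sampling hypothesis of Song et al.

> **Uniform sampling assumption.** The sample times in each true segment span a length $w_i>0$. For a constant $c$, summing over pairs of samples in that segment,
> $$\frac{\sum_{p<q}|\tau_p-\tau_q|}{\sum_{p<q}(\tau_p-\tau_q)^2}\le\frac c{w_i}.$$

Let $w=\min_iw_i$. In this subsection, $Q,H,\mu,\hat\theta$ refer to the true assignment.

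**Theorem 3.1.** *Let $t_i^0\in G_i$ for all $i$, let $\theta^0$ be arbitrary, and let $\beta>0$. There are $T_*,\lambda,C>0$, depending only on the data, $\Theta^0$ and $\beta$, such that the following holds whenever*

$$0<\eta_r\le\tfrac1{4N},\qquad s_r\to\infty,\qquad T_r\ge T_*+\beta s_r.$$

**(a)** *The iterates converge to a point $\Theta^\infty=(\hat\theta,\mathbf t^\infty)$ with $t_i^\infty\in G_i$, and*

$$\|\Theta^r-\Theta^\infty\|\le Ce^{-\lambda s_r}.$$

**(b)** *Every recovered line satisfies $|\hat\pi_i-\pi_i^\star|\le(1+2c/w)\varepsilon$ on $[0,1]$. Consequently,*

$$|V_{\Theta^\infty}(\tau)-V_{\Theta^\star}(\tau)|\le(1+2c/w)\,\varepsilon\tag{5}$$

*outside the intervals $[\min(t_i^\infty,t_i^\star),\max(t_i^\infty,t_i^\star))$. These intervals contain no sample time.*

**(c)** *Suppose that each $D_i^\star$, $1\le i<n$, is nonzero at $u_i$ and $u_i'$, and that $\varepsilon$ is sufficiently small. Then the global minimizers of $\mathcal L^\infty$ are exactly the points $(\hat\theta,\mathbf t)$ with $t_i\in(u_i,u_i']$. They include $\Theta^\infty$. They also include $(\hat\theta,\mathbf t^\star)$, which satisfies the bound (5) on all of $[0,1]$.*

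*Proof.* **(a)** Choose $d>0$ so that every initial knot is at distance at least $2d$ from every sample time. Set

$$R=\|\theta^0-\hat\theta\|+d,\qquad\lambda=\tfrac12\min(\mu,\beta d),\qquad q_r=e^{-\lambda s_r}.$$

On the region $\|\theta-\hat\theta\|\le R$, $\|\mathbf t-\mathbf t^0\|\le d$, each knot lies in its gap and (3) holds. Choose $T_*$ with $C_0e^{-T_*d/2}\le\lambda d/2$. We prove by induction that

$$\|\theta^r-\hat\theta\|\le Rq_r,\qquad\|\mathbf t^r-\mathbf t^0\|\le d(1-q_r).\tag{6}$$

This is clear for $r=0$. Assume it for $r$, so that $\Theta^r$ lies in the region and the error in (3) satisfies $\|E_r\|\le\frac12\lambda d\,q_r$. Since $\lambda\eta_r\le1$, and $x/2\le1-e^{-x}\le x$ on $[0,1]$,

$$\tfrac12\lambda\eta_rq_r\le q_r-q_{r+1}\le\lambda\eta_rq_r.$$

The left inequality gives

$$\|\mathbf t^{r+1}-\mathbf t^r\|\le\eta_r\|E_r\|\le d(q_r-q_{r+1}).\tag{7}$$

The right inequality, together with (2), $\mu\ge2\lambda$ and $d\le R$, gives

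$$\|\theta^{r+1}-\hat\theta\|\le(1-2\lambda\eta_r)Rq_r+R(q_r-q_{r+1})\le Rq_{r+1}.$$

This proves (6). Summing (7) shows that the knots converge, with $\|\mathbf t^r-\mathbf t^\infty\|\le dq_r$. So (a) holds with $C=R+d$.

**(b)** By linearity, $\hat\pi_i-\pi_i^\star$ is the least squares line of the noise on segment $i$. At the mean sample time it equals the mean noise, which has absolute value at most $\varepsilon$. Its slope is given by the standard formula, also used by Song et al.,

$$\frac{\sum_{p<q}(\tau_p-\tau_q)(\psi_p-\psi_q)}{\sum_{p<q}(\tau_p-\tau_q)^2},$$

and so has absolute value at most $2c\varepsilon/w$. This bounds the line on $[0,1]$. Outside the listed intervals, $V_{\Theta^\infty}$ and $V_{\Theta^\star}$ use lines with the same index, which gives (5).

**(c)** Number the spaces between consecutive distinct sample times, and let $G_i$ have number $k_i$. Then $k_{i+1}\ge k_i+2$. Any knot vector splits the samples by cutting at most $n-1$ spaces.

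Suppose that a splitting fits the noiseless data exactly. The three data points around spaces $k_i-1$ and $k_i$ are not collinear, so one of these spaces is cut. These $n-1$ pairs are disjoint, so the $i$th cut lies in $\{k_i-1,k_i\}$. By the same argument it lies in $\{k_i,k_i+1\}$. Hence it is $k_i$, and the splitting is the true one.

For each of the finitely many other splittings, the attainable vectors of fitted values form a subspace of $\mathbb R^N$ that misses the noiseless data. Let $g>0$ be a lower bound on the distances from those data to these subspaces. If $2\sqrt N\varepsilon<g$, every other splitting has loss at least

$$(g-\sqrt N\varepsilon)^2>N\varepsilon^2\ge Q(\theta^\star)\ge Q(\hat\theta).$$

On the true splitting, $\hat\theta$ is the unique minimizer. ∎

**Comment.** If the target is continuous, the error on the $i$th excluded interval is at most the right side of (5) plus $|m_{i+1}^\star-m_i^\star|\,(|t_i^0-t_i^\star|+d)$. So if $\varepsilon>0$, the initial knot errors are $O(\varepsilon)$, and we choose $d\le\varepsilon$, the limit obeys the printed $O(\varepsilon)$ bound on all of $[0,1]$.

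### A.3 Proof of Proposition 3.2

*Proof.* Let $\ell$ be the length of the shortest true segment. We work in the cube $\|\Theta-\Theta^\star\|_\infty\le\alpha$ with $\delta,\varepsilon\le\alpha\le\ell/8$, where $\alpha$ is fixed below. Constants in the error terms depend only on $\Theta^\star$.

**The knot derivative.** Fix $i$ and put $J=D_i^\star(t_i^\star)$, $x_j=T(\tau_j-t_i)$ and $y_j=\mathbf 1[\tau_j\ge t_i^\star]$. If $|\tau_j-t_i|\le\ell/4$, the other knots are at least $\ell/2$ from $\tau_j$ and contribute $O(e^{-T\ell/2})=O(\alpha)$ to (1). Hence

$$-\Delta_jD_i(\tau_j)=\big(y_j-\sigma(x_j)\big)J^2+O(\alpha+|\tau_j-t_i|).$$

For all other $j$ this holds by boundedness, even if the left side is replaced by $0$. The $x_j$ are at least $4$ apart, $\sigma'(x)\le e^{-|x|}$, and $|\tau_j-t_i|\le\alpha|x_j|$. Summing in (4) therefore gives

$$\frac{\partial\mathcal L^T}{\partial t_i}=2T\big(J^2S+O(\alpha)\big),\qquad S=\sum_j\big(y_j-\sigma(x_j)\big)\sigma'(x_j).\tag{8}$$

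**Its sign.** Let $I_i=[u_i+\delta/4,\,u_i'-\delta/4]$, and suppose that $t_i$ lies to the right of $I_i$. A term of $S$ with $y_j=1$ equals $\sigma(1-\sigma)^2\ge e^{-2|x_j|}/8$. A term with $y_j=0$ equals $-\sigma^2(1-\sigma)\ge-e^{2x_j}$.

Among the samples with $y_j=1$, let $\tau_p$ be nearest to $t_i$. Then $|x_p|\le4\kappa$ and $t_i-u_i\ge|\tau_p-t_i|+\delta/2$. So every sample with $y_j=0$ has $x_j\le-|x_p|-2$, and

$$S\ge e^{-2|x_p|}\Big(\frac18-\frac{e^{-4}}{1-e^{-8}}\Big)\ge\frac{e^{-8\kappa}}{10}.$$

Symmetrically, $S\le-e^{-8\kappa}/10$ to the left of $I_i$. By (8), we can fix $\alpha,\gamma>0$, depending only on $\Theta^\star$ and $\kappa$, so that outside $I_i$ the derivative has magnitude at least $\gamma T$ and descent points toward $I_i$.

**The iteration.** On the cube, the knot derivatives are $O(T)$ by (8). The line derivatives are $O(N)$, and $N\le1+1/\delta\le T$. Choose $K$ so that all derivatives have magnitude less than $KT$.

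With $\eta=1/(KT^2)$, every coordinate moves less than $1/T=\delta/4$ per step. A knot outside $I_i$ moves toward it by at least $\gamma/(KT)$ and cannot jump over it. Once it has entered $I_i$, it stays at distance less than $\delta/4$ from $I_i$, and hence in $G_i$.

Each knot starts within $2\rho$ of $I_i$, so $M=\lceil2\rho KT/\gamma\rceil$ steps suffice if the iterates remain in the cube. During these steps every coordinate moves at most $M/T\le2\rho K/\gamma+\rho$. Taking $\rho\le\alpha/(2+2K/\gamma)$ thus keeps the iterates in the cube, by induction. Finally, $T\le4\kappa N$ gives $M=O(N)$. ∎

If also $\kappa\rho\le\ell/3$, every true segment contains two distinct sample times, and Theorem 3.1 applies from the last iterate of the warm-up.
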